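# Label Symmetry and the ERM Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary classification every learnable class has uniform convergence, and is therefore learned by every Empirical Risk Minimizer (ERM). This principle fails with infinitely many labels, but is known to hold for classes invariant under all permutations of the labels. We determine exactly which symmetries restore it, for every bounded metric loss and every group of isometries of the label space. In multiclass prediction the answer is a dichotomy: either every ERM learns every learnable invariant class, or some learnable invariant class has no proper learner. The principle holds, with bounds independent of the output dimension, for symmetric classes in vector-valued regression, multilabel prediction and ranking. It fails for symmetric classes under the total variation and Jaccard losses. We also determine the groups for which the Natarajan dimension characterizes learnability. Finally, we bound the gap between ERM learners by counting orbits. The bound is tight for the symmetric and general linear groups, and its tightness answers an open question of Daniely, Sabato, Ben-David and Shalev-Shwartz.

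## 1 Introduction

Many prediction problems have a large space of outputs. The output may be one of many classes, a set of tags, a ranking, or a vector. The hypothesis classes used for such problems usually have symmetries. Renaming the classes of a linear predictor, or rotating the output of a network whose last layer is linear, gives another hypothesis of the same kind.

For binary and real-valued outputs, learnability, uniform convergence and the success of every ERM are equivalent (Vapnik and Chervonenkis, 1971; Bartlett et al., 1996; Alon et al., 1997). The same is true for finitely many labels (Ben-David et al., 1995). Daniely et al. (2013) showed that the equivalence breaks down when there are infinitely many labels. Later work showed that a learnable class may have no proper learner (Daniely and Shalev-Shwartz, 2014), and that a class of Natarajan dimension one may be unlearnable (Brukhim et al., 2022). The optimal realizable sample complexity is now known to be governed by the DS dimension (Pabbaraju, 2026).

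Daniely et al. (2013) also found an exception. If a class is invariant under all permutations of the labels and has Natarajan dimension $d$, then its graph dimension is $O(d\ln d)$, and every ERM learns it. They asked whether two ERM learners for such a class can really differ by a factor of $\ln d$.

In this work we ask why symmetry helps, and how much of it is needed. The counterexamples to the ERM principle use labels that reveal the identity of the target. For an invariant class, a sample reveals only what is left of its labels after the group has acted on them. We show that this observation leads to an exact criterion, which covers both the counterexample and the exception, and applies to any bounded metric loss.

Some earlier work is close to ours. Li (2026) studies multiclass classes that consist of a single orbit of a group with finite orbits, and shows that every ERM is optimal for them. Our invariant classes are arbitrary unions of orbits. Raman et al. (2023) characterize multioutput learnability when the number of outputs is fixed. Shao et al. (2022) study groups that act on instances rather than labels.

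### Paper Overview

Section 2 gives definitions, and Section 3 collects known bounds and two lemmas.

Section 4 contains the main result, Theorem 4.2. It gives three conditions on a label space and a group which are together necessary and sufficient for the ERM principle. We then apply it to several standard output spaces. For least squares with rotation-invariant classes we also obtain a polynomial bound that is free of the output dimension.

Section 5 concerns finitely many labels. We show that the logarithm of the number of orbits on tuples of labels bounds the graph dimension, and give a lower bound that matches it for several families of groups.

Section 6 determines the groups for which finite Natarajan dimension implies learnability.

## 2 Problem Setting and Notation

Let $(\mathcal Y,\rho)$ be a metric space with $|\mathcal Y|\ge2$ and $\rho\le1$, and let $\Gamma$ be a group of isometries of $\mathcal Y$. In the *multiclass case*, $\mathcal Y$ is countable and $\rho(u,v)=1$ for $u\ne v$, so $\Gamma$ is any permutation group. Domains are countable, and distributions have countable support.

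A class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is *invariant* if $\pi h=\pi\circ h\in\mathcal H$ for all $h\in\mathcal H$ and $\pi\in\Gamma$. The error of $f$ on a distribution $\mathcal D$ is $\mathrm{Err}_{\mathcal D}(f)=\mathbb E\,\rho(f(x),y)$, and $\mathrm{Err}_S(f)$ is its average loss on a sample $S$. Learners may be randomized. A learner is *proper* if its output always lies in $\mathcal H$.

**Definition 2.1 (Learnability).** A distribution is *$\eta$-realizable* if some $h\in\mathcal H$ has $\rho(h(x),y)\le\eta$ almost surely. The class is *learnable with rate* $(m(\cdot),\eta(\cdot))$, where $\eta(\cdot)>0$, if for every $\epsilon>0$ some learner using $m(\epsilon)$ examples has expected error at most $\epsilon$ on every $\eta(\epsilon)$-realizable distribution. Classes with a common rate are *uniformly learnable*.

In the multiclass case this is realizable PAC learnability. In general some tolerance to noise is needed, because the low-order digits of a real label can encode the target (Bartlett et al., 1996).

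**Definition 2.2 (The ERM principle).** A class has *uniform convergence* if
$$\lim_{m\to\infty}\ \sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^m}\sup_{h\in\mathcal H}|\mathrm{Err}_S(h)-\mathrm{Err}_{\mathcal D}(h)|=0.$$
The pair $(\mathcal Y,\Gamma)$ *satisfies the ERM principle* if every learnable invariant class, on every domain, has uniform convergence.

Uniform convergence makes every ERM an agnostic learner, and an agnostic learner satisfies Definition 2.1. (If the empirical minimum is not attained, we allow an ERM a slack of $1/m$.) So when the principle holds, all these properties are equivalent for invariant classes.

For $u,v\in\mathcal Y^s$, define the *orbit distance*
$$\rho_\Gamma(u,v)=\inf_{\pi\in\Gamma}\max_i\rho(\pi u_i,v_i).$$
We write $\mathcal Y^s/\Gamma$ for this pseudometric space. The *orbit class* of a finite set $B\subseteq\mathcal Y$ is $\Gamma|_B=\{\pi|_B:\pi\in\Gamma\}$, a class with domain $B$. A set is *$\gamma$-separated* if its points are pairwise at distance at least $\gamma$.

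A *$\gamma$-box* of dimension $t$ is a set $\prod_{i\le t}\{u_i,v_i\}$ with $\rho(u_i,v_i)\ge\gamma$ for all $i$. Its elements are its *corners*. A class *$\eta$-approximates* the box if there are distinct points $x_1,\dots,x_t$ such that every corner is within $\eta$, in each coordinate, of $(h(x_i))_i$ for some $h$ in the class.

In the multiclass case we use three dimensions.

- The *Natarajan dimension* $d_N$ is the largest dimension of a $1$-box contained in a restriction of $\mathcal H$.
- The *graph dimension* $d_G$ is the largest size of a set $S$ with a function $f:S\to\mathcal Y$ such that, for each $T\subseteq S$, some hypothesis agrees with $f$ on $T$ and nowhere else in $S$.
- A *pseudo-cube* is a finite nonempty subset of $\mathcal Y^t$ in which each element has, for each coordinate, a neighbor differing in that coordinate only. The *DS dimension* $d_{DS}$ is the largest $t$ for which a restriction of $\mathcal H$ contains one.

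We write $\Phi(n,d)=\sum_{i\le d}\binom ni$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 3 Known Bounds and Two Lemmas

**Theorem 3.1.** In the multiclass case the following hold.

(a) (Natarajan, 1989.) A class of functions from $n$ points to $R$ labels has at most $(nR^2)^{d_N}$ members.

(b) (Daniely et al., 2013.) If $d_N\ge2$, $\epsilon<1/12$ and $\delta<1/100$, the realizable sample complexity of the worst ERM lies between $c(d_G+\ln\frac1\delta)/\epsilon$ and $C(d_G\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon$.

(c) (Daniely et al., 2013.) Suppose that, for every realizable sample of size $2m$, an ERM returns at most $\Pi$ different functions on the subsamples of size $m$. Then on a realizable distribution its error after $m$ examples is at most $12\ln(2\Pi/\delta)/m$ with probability $1-\delta$.

(d) (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022.) A family of classes is uniformly learnable if and only if its DS dimensions are bounded. There are pseudo-cubes of arbitrarily large dimension that have Natarajan dimension one.

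A class $\mathcal F$ of $[0,1]$-valued functions *$\gamma$-shatters* $z_1,\dots,z_n$ if there are thresholds $r_i$ such that, for each $T\subseteq[n]$, some $f\in\mathcal F$ has $f(z_i)\ge r_i+\gamma$ for $i\in T$ and $f(z_i)\le r_i-\gamma$ for $i\notin T$. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$.

**Theorem 3.2 (Alon et al., 1997).** $\mathcal F$ has uniform convergence if and only if $\mathrm{fat}_\gamma(\mathcal F)<\infty$ for all $\gamma>0$, and these numbers bound the speed of convergence. In that case, for every $\kappa>0$, the restrictions of $\mathcal F$ to $n\ge2$ points can be split into $\exp(K\ln^2n)$ parts of sup-norm diameter at most $\kappa$. Here $K$ depends only on $\kappa$ and $\mathrm{fat}_{\kappa/8}(\mathcal F)$.

**Theorem 3.3 (Alon et al., 2021).** Let $\mathcal P$ be a class of partial two-valued functions on $n\ge2$ points that shatters no set of more than $d\ge1$ points. There is a set of $\exp(Cd\ln^2n)$ total functions containing an extension of every member of $\mathcal P$.

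### 3.1 Learnable Orbits Carry Information

Given a rate and $\gamma>0$, put $m_\gamma=m(\gamma/5)$ and $\eta_\gamma=\min\{\eta(\gamma/5),\gamma/2\}$. The first lemma is the usual no-free-lunch argument.

**Lemma 3.4.** A class with this rate does not $\eta_\gamma$-approximate a $\gamma$-box of dimension $2m_\gamma$.

*Proof.* Otherwise, take the uniform distribution on the $2m_\gamma$ points and label it by a uniformly random corner. Each resulting distribution is $\eta_\gamma$-realizable. The test point is unseen with probability at least $1/2$, and then any prediction has expected loss at least $\gamma/2$. The expected error is thus at least $\gamma/4>\gamma/5$. ∎

The second lemma says that if a large set of labels has a simple orbit class, then tuples from that set fall into many different orbits.

**Lemma 3.5.** Fix $\gamma,\eta>0$ and $d\ge1$, and put $s=2d+1$. Let $B$ be a $\gamma$-separated set of $R$ labels such that $\Gamma|_B$ does not $\eta$-approximate a $\gamma$-box of dimension $d+1$.

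(a) If $\mathcal Y^s/\Gamma$ is covered by $N$ sets of diameter less than $\eta$, then $R\le2^ss^dN$.

(b) Let $L$ be a finite set. If $R$ is large enough in terms of $|L|$ and $d$, there is an injection $\iota:L\to B$ such that $\rho_\Gamma(\iota a,\iota b)\ge\eta$ whenever $a,b\in L^s$ together have $2s$ distinct entries.

*Proof.* For $u\in B^s$ with distinct entries, let $Z_u=\{v\in B^s:\rho_\Gamma(u,v)<\eta\}$. As a class of functions from $[s]$ to $B$, the set $Z_u$ has Natarajan dimension at most $d$. By Theorem 3.1(a), $|Z_u|\le s^dR^{s-1}$.

For (a), we may assume $R\ge2s$. Then $B^s$ has at least $(R/2)^s$ tuples with distinct entries, and each covering set contains at most $s^dR^{s-1}$ of them.

For (b), choose $\iota:L\to B$ uniformly at random. It fails to be injective with probability at most $|L|^2/R$. For fixed $a,b$, the probability that $\iota a$ has distinct entries and $\iota b\in Z_{\iota a}$ is at most $s^d/R$. A union bound finishes the proof. ∎

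## 4 The ERM Principle under Label Symmetry

We begin with an example in which full permutation symmetry does not help.

**Example 4.1.** Let the labels be probability vectors on $\mathbb N$, with the total variation distance, and let $\Gamma$ permute the coordinates. List the finite subsets of the domain as $A_1,A_2,\dots$. Let $f_j$ be the uniform vector on $2^j$ coordinates inside $A_j$, and a fixed point mass outside $A_j$. No permutation hides $j$. A learner for the class $\{\pi f_j\}$ can therefore predict the point mass until it sees another label, and then read off $A_j$. An ERM that sees only the point mass, however, may return an $f_j$ that is wrong on almost all unseen points. Under the Euclidean distance this construction collapses, because the uniform vectors tend to zero.

**Theorem 4.2.** The pair $(\mathcal Y,\Gamma)$ satisfies the ERM principle if and only if the following conditions hold.

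- **(A)** The class of constant functions has uniform convergence.
- **(B)** $\mathcal Y^2/\Gamma$ is totally bounded.
- **(C)** For each $\gamma>0$ and each rate, the finite $\gamma$-separated sets $B$ for which $\Gamma|_B$ is learnable with that rate have bounded size.

Moreover, if (B) or (C) fails, there is a learnable invariant class that no proper learner learns, even without noise.

In the multiclass case (A) always holds, since the loss functions of the constants form a class of VC dimension one. With Theorem 3.1(d) we obtain a dichotomy.

**Corollary 4.3.** Consider the multiclass case. Suppose that $\Gamma$ has finitely many orbits on pairs, and that for each $d$ the finite sets $B$ with $d_{DS}(\Gamma|_B)\le d$ have bounded size. Then every ERM learns every learnable invariant class, also agnostically. For every other group, some learnable invariant class has no proper learner.

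For the trivial group, Theorem 4.2 says that the principle holds exactly when $\mathcal Y$ is totally bounded. The group $\mathrm{PGL}_2(\mathbb Q)$, acting on the rational projective line with the multiclass loss, satisfies (A) and (B). It violates (C), because three points determine a group element.

### 4.1 The Conditions Are Sufficient

Assume (A), (B) and (C), and let $\mathcal H$ be invariant and learnable. Fix $\gamma>0$, and put $m=m_\gamma$ and $\kappa=\eta_\gamma/3$. By Theorem 3.2 it suffices to bound the size of a set that is $\gamma$-shattered by the loss functions of $\mathcal H$.

*Step 1: each hypothesis uses few labels.* Let $B$ be a finite subset of the range of $h\in\mathcal H$, and choose one preimage of each element of $B$. By invariance, the restriction of $\mathcal H$ to these points contains a copy of $\Gamma|_B$. Hence $\Gamma|_B$ is learnable with the rate of $\mathcal H$. By (C), the $\kappa$-separated subsets of the range of $h$ have size at most some $R$ that does not depend on $h$. A maximal such subset is a $\kappa$-net of the range.

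Suppose that $(x_1,y_1),\dots,(x_n,y_n)$ are $\gamma$-shattered, with thresholds $r_i$ and hypotheses $h_T$ for $T\subseteq[n]$. For each $T$, choose labels $c^T_1,\dots,c^T_R$ and a map $a_T:\mathcal X\to[R]$ such that
$$\rho\big(h_T(x),c^T_{a_T(x)}\big)\le\kappa\quad\text{for all }x.$$

*Step 2: there are few types.* By (A) and Theorem 3.2, split the vectors $(\rho(c,y_i))_{i\le n}$, for $c\in\mathcal Y$, into $\exp(K\ln^2n)$ parts of diameter at most $\kappa$. By (B), split $\mathcal Y^2/\Gamma$ into $P$ parts of diameter at most $\kappa$. The *type* of $T$ records the part of each label $c^T_a$ and the part of each pair $(c^T_a,c^T_b)$. There are at most $P^{R^2}\exp(KR\ln^2n)$ types.

Let $\mathcal T$ be the family of all sets of one type. Fix $T_0\in\mathcal T$ and write $c_a=c^{T_0}_a$. For $T\in\mathcal T$ and $a=a_T(x_i)$,
$$|\rho(h_T(x_i),y_i)-\rho(c_a,y_i)|\le2\kappa\le\gamma/2.$$
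It follows that for $T,T'\in\mathcal T$,
$$i\in T\setminus T'\quad\Longrightarrow\quad\rho\big(c_{a_T(x_i)},c_{a_{T'}(x_i)}\big)\ge\gamma.\tag{1}$$

*Step 3: each type is small.* Consider a pair $\{a,b\}$ with $\rho(c_a,c_b)\ge\gamma$. For $T\in\mathcal T$, let $p^{ab}_T(i)=a_T(x_i)$ if this value lies in $\{a,b\}$, and leave it undefined otherwise.

These partial functions shatter no set $I$ of $2m$ indices. If they did, the points $x_i$ with $i\in I$ would be distinct. For each $T\in\mathcal T$, some $\pi\in\Gamma$ moves $(c^T_a,c^T_b)$ to within $2\kappa$ of $(c_a,c_b)$. The hypotheses $\pi h_T$ would then $3\kappa$-approximate the $\gamma$-box $\{c_a,c_b\}^I$, contrary to Lemma 3.4.

By Theorem 3.3, each $p^{ab}_T$ has an extension $q^{ab}_T$ in a fixed set of $\exp(Cm\ln^2n)$ functions. The list $(q^{ab}_T)_{\{a,b\}}$ determines $T$. Indeed, let $i\in T\setminus T'$, and put $a=a_T(x_i)$ and $b=a_{T'}(x_i)$. By (1) this pair is among those considered, and $q^{ab}_T(i)=a\ne b=q^{ab}_{T'}(i)$.

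Summing over the types gives
$$2^n\le P^{R^2}\exp\big((KR+CmR^2)\ln^2n\big).\tag{2}$$
This bounds $n$. ∎

### 4.2 The Conditions Are Necessary

The class of constants is invariant, and one example suffices to learn it. So (A) is necessary.

For (B) and (C) we build an invariant version of the class of Daniely et al. (2013), in which the labels on a set $A$ identify $A$. The lower bound for proper learners follows the argument of Daniely and Shalev-Shwartz (2014), which we state in the following form.

**Lemma 4.4.** Let $W$ be a uniformly random $n$-element subset of a set of size $2n$. Draw at most $n/4$ points uniformly from $W$. If $Z$ is a set of size at most $n$, chosen on the basis of these points, then $\mathbb E|W\setminus Z|\ge n/4$.

*Proof.* Given the sample, each unsampled point lies in $W$ with probability at most $1/2$. So $\mathbb E|W\cap Z|\le n/4+n/2$. ∎

We also need a rule for targets that look almost constant. On a point of the sample, the *default rule* predicts a label seen with that point. On other points it predicts the label of an example chosen uniformly among those whose point occurs exactly once. If there is no such example, it predicts arbitrarily.

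**Lemma 4.5.** Suppose the labels are within $\eta$ of a function $f$. Let $E$ be the event that $f$ is constant on all but at most $s$ of the distinct points in a sample of size $m$. The error of the default rule satisfies
$$\mathbb E[\mathbf 1_E\cdot\mathrm{Err}]\le2\eta+\frac{2s+2}{m+1}.$$

*Proof.* Condition on the multiset of the $m+1$ sample and test points, so that the test index is uniform. If $E$ is possible, then $f$ is constant on this multiset outside a set of at most $s+1$ exceptional points. Let $U$ be the set of indices whose point occurs once.

If the test index is not in $U$, the loss is at most $2\eta$. Otherwise the rule copies the label of a uniformly random other index in $U$. When $|U|\ge2$, the loss exceeds $2\eta$ only if one of these two indices is exceptional. Each of them is uniform on $U$, so this has probability at most $\frac{|U|}{m+1}\cdot\frac{2(s+1)}{|U|}$. When $|U|=1$, the test index lies in $U$ with probability $1/(m+1)$. ∎

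Let $X$ be a disjoint union of blocks $X_n$ with $|X_n|=2n$. Let $\mathcal A$ consist of all $n$-element subsets of $X_n$, for all $n\ge1$.

**Lemma 4.6.** Suppose there are $\gamma,\theta>0$, an integer $s\ge0$, labels $*_n$, and functions $f_A:X\to\mathcal Y$ for $A\in\mathcal A$, with the following properties.

(i) If $A\subseteq X_n$, then $f_A=*_n$ on $X\setminus A$, and $\rho(f_A(x),*_n)\ge\gamma$ for $x\in A$.

(ii) The classes $\Gamma f_A=\{\pi f_A:\pi\in\Gamma\}$ are uniformly learnable.

(iii) If $Q\subseteq X$ is finite, $A'\ne A$, and $\rho_\Gamma(f_A|_Q,f_{A'}|_Q)<\theta$, then $f_A$ is constant on all but at most $s$ points of $Q$.

Then some learnable invariant class has no proper learner, even without noise.

*Proof.* Add points $z_1,z_2,\dots$ to the domain. Choose labels $\#_n$ with $\rho(\#_n,*_n)\ge\gamma$. For $A\subseteq X_n$, put $f_A(z_n)=*_n$ and $f_A(z_j)=\#_n$ for $j\ne n$. Let $\mathcal H=\bigcup_A\Gamma f_A$.

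*Learnability.* It suffices to learn on $X$ and on $\{z_j\}$ separately, since a part of small mass can be ignored and a heavier part receives enough examples. On $\{z_j\}$ every hypothesis is constant outside one point, so Lemma 4.5 applies.

On $X$, let the target be $\pi f_A$, and let the noise level be $\eta<\theta/2$. Draw a sample of size $m$. Call $A'$ *compatible* if some member of $\Gamma f_{A'}$ is within $\eta$ of all its labels. The set $A$ is compatible. If it is the only compatible set, run the learner from (ii) on a fresh sample. Otherwise use the default rule.

In the second case, (iii) shows that the event $E$ of Lemma 4.5 occurs. The expected error is therefore at most the error of the learner from (ii), plus $2\eta+(2s+2)/(m+1)$. This can be made arbitrarily small, uniformly in $A$.

*Proper learners fail.* Given a sample size $m$, take $n\ge4m$ and a uniformly random $A\in\mathcal A$ inside $X_n$. Put mass $1/2$ on $z_n$, and spread the rest uniformly on $W=X_n\setminus A$. Label everything by $*_n$. This distribution is realized by $f_A$.

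Let the output be $\pi f_{A'}$. If $A'\subseteq X_n$, let $Z$ be the set of points of $X_n$ at which the output is at distance less than $\gamma/2$ from $*_n$. By (i), $Z$ cannot meet both $A'$ and its complement. So $|Z|\le n$, and the error is at least $\gamma|W\setminus Z|/(4n)$.

If $A'$ lies in another block, the output is constant on $X_n$, and its value at $z_n$ is at least $\gamma$ away from that constant. The error is then at least $\gamma/2$, so the same bound holds with $Z=\emptyset$. By Lemma 4.4, the expected error is at least $\gamma/16$. ∎

A class with uniform convergence has a proper learner. To finish the proof of Theorem 4.2, it remains to verify the hypotheses of Lemma 4.6 in two cases.

*Case 1: (B) fails.* We first find $\gamma>0$ and labels $*,v_1,v_2,\dots$ such that, for all $j\ne j'$,
$$\rho(*,v_j)\ge\gamma,\qquad\rho_\Gamma\big((*,v_j),(*,v_{j'})\big)\ge\gamma,\qquad\rho_\Gamma\big((*,v_j),(v_{j'},*)\big)\ge\gamma.\tag{3}$$
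If $\mathcal Y/\Gamma$ is not totally bounded, any infinite $\gamma$-separated sequence in it will do.

Otherwise, take an infinite $4\gamma$-separated sequence $(u_j,v_j)$ in $\mathcal Y^2/\Gamma$. After passing to a subsequence and applying group elements, we may assume that $\rho(u_j,*)<\gamma$ for a single label $*$. The pairs $(*,v_j)$ are then $2\gamma$-separated. So the first inequality in (3) fails for at most one $j$, and for each $j$ the third fails for at most one $j'$. Failure of the third inequality is symmetric in $j$ and $j'$, so a further subsequence satisfies (3).

Give each $A\in\mathcal A$ its own label $v_A$ from this sequence. Let $f_A$ equal $v_A$ on $A$ and $*$ elsewhere. Property (i) is clear. For (ii), predict on each of $A$ and $X\setminus A$ a label seen there; the expected error is at most $2\eta+2/(m+1)$.

For (iii), take $s=0$ and $\theta=\gamma/2$. If $f_A$ is not constant on $Q$, it takes the values $(*,v_A)$ at two points of $Q$. At these points $f_{A'}$ gives $(*,v_{A'})$, $(v_{A'},*)$, or a constant pair. By (3), each of these is at orbit distance at least $\gamma/2$ from $(*,v_A)$.

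*Case 2: (C) fails.* There are arbitrarily large $\gamma$-separated sets $B$ whose orbit classes share a rate. By Lemma 3.4, they satisfy the assumption of Lemma 3.5 with $d=2m_\gamma$ and $\eta=\eta_\gamma$. Let $s=2d+1$. For each $n$, apply Lemma 3.5(b), with a large enough $B$, to
$$L=\{*\}\cup\{(A,x):A\in\mathcal A,\ x\in A\subseteq X_n\}.$$
Put $*_n=\iota(*)$. Let $f_A(x)=\iota(A,x)$ for $x\in A$, and $f_A(x)=*_n$ elsewhere. Property (i) is clear. For (ii), replace each point $x$ by $f_A(x)\in B$ and run the learner for $\Gamma|_B$.

For (iii), take $\theta=\eta_\gamma\le\gamma/2$. Suppose that $A'\ne A$, that $\rho_\Gamma(f_A|_Q,f_{A'}|_Q)<\theta$, and that $|Q\cap A|>s$. The values of $f_A$ on $Q\cap A$ are $\gamma$-separated, so $f_{A'}$ is injective there. Hence at most one point of $Q\cap A$ lies outside $A'$. This leaves $s$ points of $Q\cap A\cap A'$, and in particular $A'$ lies in the same block as $A$. On these points the choice of $\iota$ gives orbit distance at least $\eta_\gamma$, a contradiction. So $|Q\cap A|\le s$, as required. ∎

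### 4.3 Learning with Oligomorphic Symmetries

A permutation group is *oligomorphic* if it has finitely many orbits on $s$-tuples for every $s$ (Cameron, 1990). The metric analogue asks that every $\mathcal Y^s/\Gamma$ be totally bounded (see Ben Yaacov and Tsankov, 2016). This condition is usually easy to check.

**Corollary 4.7.** If (A) holds and every $\mathcal Y^s/\Gamma$ is totally bounded, then the ERM principle holds. The speed of uniform convergence depends only on the rate of the class, the fat-shattering dimensions of the losses of constants, and the covering numbers of the spaces $\mathcal Y^s/\Gamma$.

*Proof.* Condition (B) is the case $s=2$. Lemmas 3.4 and 3.5(a) give (C), and bound the number $R$ in (2) in terms of the stated quantities. The same quantities bound $K$, $P$ and $m$. ∎

In the multiclass case there is a converse. If the principle holds for the label space $\mathcal Y^t$ for every $t$, with $\Gamma$ acting on all coordinates at once, then (B) forces $\Gamma$ to be oligomorphic.

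**Example 4.8.** In each of the following settings the principle holds, with bounds independent of $k$.

1. *Vector-valued regression.* Let $\mathcal Y$ be the Euclidean ball of radius $1/2$ in $\mathbb R^k$, and let $\Gamma=O(k)$. Any $s$ labels can be rotated into $\mathbb R^s$, which bounds the covering numbers. For (A), the functions $y\mapsto\|c\|^2-2\langle c,y\rangle+\|y\|^2$ have Rademacher averages $O(1/\sqrt n)$. If the distances $\gamma$-shatter a set, these squares $2\gamma^2$-shatter it, so the set has size $O(\gamma^{-4})$.

2. *Probability forecasts.* Let $\mathcal Y$ be the simplex in $\mathbb R^k$, with the Euclidean distance divided by $\sqrt2$, and let $\Gamma=S_k$. Among $s$ labels, at most $s/\eta^2$ coordinates carry an entry above $\eta^2$, and these can be moved to the front. The rest of each label has norm at most $\eta$. Condition (A) holds as before.

3. *Multilabel prediction and ranking.* Let $\mathcal Y$ be a permutation-invariant subset of $[0,1]^k$, with $\rho(u,v)=\frac1k\|u-v\|_1$ and $\Gamma=S_k$. This includes the Hamming loss and Spearman's footrule. After rounding to a grid, an $s$-tuple is determined up to $\Gamma$ by the histogram of its $k$ columns. Tuples with close normalized histograms are close in orbit distance. For (A), the loss is an average of $k$ one-dimensional losses, each with Rademacher averages $O(1/\sqrt n)$.

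In contrast, (B) fails for the total variation distance, by Example 4.1. It also fails for the Jaccard distance $|u\triangle v|/|u\cup v|$ on nonempty finite subsets of $\mathbb N$. Under all permutations of $\mathbb N$, sets of sizes $2,4,8,\dots$ remain at distance at least $1/2$.

The bound (2) is weak quantitatively. For least squares a direct argument gives a polynomial one.

**Theorem 4.9.** Let $\mathcal Y$ be the ball of radius $1/2$ in $\mathbb R^k$, with the loss $\|u-v\|^2$, and let $\mathcal H$ be invariant under $O(k)$. Let $0<\epsilon\le1$. Suppose that some learner using $m$ examples has expected excess error at most $\epsilon^2$ on every distribution. Then for every $\mathcal D$ and $n\ge2$,
$$\mathbb E_{S\sim\mathcal D^n}\sup_{h\in\mathcal H}|\mathrm{Err}_S(h)-\mathrm{Err}_{\mathcal D}(h)|\le C\left(\epsilon+m\sqrt{\frac{\ln(2n/\epsilon)}n}\right).$$

*Proof.* By convexity we may assume that the learner is deterministic. By symmetrization it suffices to bound the Rademacher average on a fixed sample $(x_i,y_i)_{i\le n}$. Let $\mu$ be the empirical distribution of the $x_i$, and measure distances between functions in $L_2(\mu)$.

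Fix $h\in\mathcal H$. Train the learner on $\mu$ with target $Uh$, where $U\in O(k)$ is Haar distributed. Let $V$ be the span of the values of $h$ at the $m$ training points. Composing $U$ with the reflection in $V$ changes neither its distribution nor the training labels. So the expected loss at $x$ is at least $\mathrm{dist}(h(x),V)^2$. Hence some subspace of dimension at most $m$ approximates $h$ to within $\epsilon$.

Let $V_0$ be a fixed subspace of dimension $\min\{m,k\}$. We have shown that a rotation $h'$ of $h$ is within $\epsilon$ of its projection onto $V_0$. Round this projection to a fixed $\epsilon$-net of $\mathcal Y\cap V_0$ of size at most $(2/\epsilon)^m$. This gives a function $g$ within $2\epsilon$ of $h'$.

On examples $(x,g(x))$ with $x\sim\mu$, the learner has expected error at most $5\epsilon^2$. So some training sample gives an output whose projection $v$ onto $V_0$ is within $\sqrt5\,\epsilon$ of $g$. Thus $h$ is within $5\epsilon$ of a rotation of $v$. Moreover, $v$ belongs to a set $\mathcal V$, independent of $h$, of at most $(n(2/\epsilon)^m)^m$ functions.

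The loss is $2$-Lipschitz. The Rademacher average is therefore at most $10\epsilon+\mathbb E\max_{v\in\mathcal V}F_v$, where
$$F_v=\sup_{U\in O(k)}\frac1n\sum_i\sigma_i\|Uv(x_i)-y_i\|^2$$
and the $\sigma_i$ are random signs. The matrix $M=\sum_i\sigma_iy_iv(x_i)^\top$ has rank at most $m$. Comparing its trace and Frobenius norms gives
$$\mathbb EF_v\le\tfrac2n\,\mathbb E\|M\|_{\mathrm{tr}}\le\tfrac2n\sqrt m\;\mathbb E\|M\|_F\le\tfrac12\sqrt{m/n}.$$
Changing one sign changes $F_v$ by at most $2/n$. By the bounded differences inequality, the maximum over $\mathcal V$ adds at most $\sqrt{2\ln|\mathcal V|/n}$. Finally, $\ln|\mathcal V|\le m^2\ln(2n/\epsilon)$. ∎

## 5 The Gap between ERM Learners

In this section we consider the multiclass case with $k=|\mathcal Y|<\infty$. Let $m(\mathcal H)$ be the least sample size with which some learner has expected error at most $1/16$ on all realizable distributions. By Theorem 3.1(b), the worst ERM is governed by $d_G$. So the largest cost of an arbitrary ERM is measured by
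$$\Delta_\Gamma(d)=\sup\{d_G(\mathcal H):\mathcal H\text{ invariant},\ m(\mathcal H)\le d\}.$$
Let $N_\Gamma(s)$ be the number of orbits of $\Gamma$ on $\mathcal Y^s$.

**Theorem 5.1.** For every group, $\Delta_\Gamma(d)\le3\log_2N_\Gamma(2d)$.

*Proof.* Let $S$ be a set of size $n$ that witnesses the graph dimension, with the function $f$. Let $g_T\in\mathcal H$ agree with $f$ exactly on $T$. In particular $g_S|_S=f$. Independently and uniformly, choose $T\subseteq S$, $\pi\in\Gamma$ and $Q\in S^d$.

Run the learner on $Q$ twice, with labels $\pi f|_Q$ and with labels $\pi g_T|_Q$. Let $\widehat T$ be the subset of $S$ on which the two outputs agree. Both runs have realizable targets, so $\mathbb E|T\triangle\widehat T|\le n/8$. By Fano's inequality for each bit, and concavity of the binary entropy $h_2$,
$$H(T\mid\widehat T)\le n\,h_2(1/8)\le2n/3.$$

Given $Q$ and $T$, the $2d$ labels used are uniformly distributed on the orbit of $(f|_Q,g_T|_Q)$. They depend on $T$ only through this orbit, and $Q$ is independent of $T$. Hence $I(T;\widehat T)\le\log_2N_\Gamma(2d)$. Since $H(T)=n$, the claim follows. ∎

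For the lower bound, call a set of labels *independent* if each of its elements is moved by a group element that fixes all the others. Let $\beta_\Gamma(d)$ be the largest size of a set of labels with no independent subset of more than $d$ elements.

We use the following standard fact, which also underlies the analysis of single orbits by Li (2026).

> $(\dagger)$ If $J$ has no independent subset of more than $d$ elements, then some $J_0\subseteq J$ with $|J_0|\le d$ has the same pointwise stabilizer as $J$.

Indeed, a minimal subset with the same stabilizer is independent.

**Theorem 5.2.** Let $R=\beta_\Gamma(d)\ge5$ and $n=\lfloor\frac d2\log_2(R-1)\rfloor$. There are invariant classes $\mathcal H_0\subseteq\mathcal H$ on $2n$ points with the following properties.

(a) $d_G(\mathcal H)=2n$.

(b) $\mathcal H$ has an ERM whose realizable sample complexity is $O((d\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon)$.

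(c) With at most $n/4$ examples, every proper learner for $\mathcal H_0$ has expected error at least $1/4$ on some realizable distribution.

*Proof.* Let $B$ attain $\beta_\Gamma(d)$, fix $*\in B$, and put $s=6d$. For each $A\subseteq[2n]$, let $f_A=*$ outside $A$. Choose the values of $f_A$ on $A$ independently and uniformly from $B\setminus\{*\}$, independently for different $A$. We claim that with positive probability,
$$A\ne A',\ \ Q\subseteq A,\ \ |Q|=s\quad\Longrightarrow\quad f_A|_Q\text{ and }f_{A'}|_Q\text{ lie in different orbits}.\tag{4}$$

Fix $A,A',Q$ and condition on $f_{A'}$. By $(\dagger)$, a member of the orbit of $f_{A'}|_Q$ is determined by $d$ fixed coordinates. So this orbit contains at most $R^d$ tuples from $B^s$. The failure probability is at most $R^d(R-1)^{-6d}\le(R-1)^{-4d}$. There are at most $2^{6n}\le(R-1)^{3d}$ triples, which proves the claim. Fix functions satisfying (4).

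Let $\mathcal H$ consist of all $\pi f_A$, together with all functions that are constant outside at most $s$ points. Let $\mathcal H_0=\{\pi f_A:\pi\in\Gamma,\ |A|=n\}$. The constant function $*$ witnesses (a).

For (b), consider a realizable sample with point set $Q$. If one of its labels occurs on all but at most $s$ points of $Q$, return the function that agrees with the sample and takes this label elsewhere.

Otherwise the target is some $\pi f_A$ with $|Q\cap A|>s$. By (4), every consistent hypothesis has the form $\pi'f_A$ with the same $A$. Return the one with the first consistent $\pi'$ in a fixed order on $\Gamma$. The consistent group elements form the coset of the pointwise stabilizer of $f_A(Q)$ that contains $\pi$. By $(\dagger)$, this coset is determined by the target and at most $d$ points of $Q$.

Now fix the target and a sample of size $2m$. On its subsamples this ERM returns at most
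$$(s+1)\Phi(2m,s+1)+\Phi(2m,d)$$
different functions. For $m\ge2s$, the logarithm of this number is $O(d\ln(m/d))$. Theorem 3.1(c) gives (b).

For (c), choose $A$ uniformly among the sets of size $n$. Take the uniform distribution on $W=[2n]\setminus A$, with all labels equal to $*$. A hypothesis $\pi f_{A'}\in\mathcal H_0$ equals $*$ on a set contained in $A'$ or in its complement. This set has at most $n$ points, so Lemma 4.4 applies. ∎

**Corollary 5.3.** For every group and all $d\ge C$,
$$c\,d\log_2\beta_\Gamma(\lfloor cd\rfloor)\le\Delta_\Gamma(d)\le3\log_2N_\Gamma(2d).$$
In particular, the following estimates hold up to absolute constants.

| Group | $\Delta_\Gamma(d)$ |
|---|---|
| trivial, regular cyclic, or $\mathrm{PGL}_2(q)$ on the projective line | $d\ln k$ |
| $S_k$ | $d\ln\min\{d,k\}$ |
| $\mathrm{GL}_t(q)$ on $\mathbb F_q^t$ | $d\min\{d,t\}\ln q$ |

*Proof.* The lower bound is Theorem 5.2. When $\beta_\Gamma(\lfloor cd\rfloor)<5$, use instead the class of all functions on $\lfloor d/16\rfloor$ points.

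In the first row, independent sets have at most three elements. So $\beta_\Gamma(d)=k$ for $d\ge3$, while $N_\Gamma(s)\le k^s$.

In the second row, $\beta_\Gamma(d)\ge\min\{d,k\}$ and $N_\Gamma(s)\le\min\{s,k\}^s$.

In the third row, independent sets are linearly independent, so a subspace gives $\beta_\Gamma(d)\ge q^{\min\{d,t\}}$. Any $s$ vectors can be moved into a fixed subspace of dimension $\min\{s,t\}$, so $N_\Gamma(s)\le q^{s\min\{s,t\}}$. ∎

The second row answers the open question of Daniely et al. (2013).

**Corollary 5.4.** There are classes invariant under all label permutations, with arbitrarily large $d_N$, that have two ERM learners whose sample complexities at constant $\epsilon$ and $\delta$ differ by a factor of $\Omega(\ln d_N)$. There are also such classes for which every proper learner is worse than the optimal learner by this factor.

*Proof.* Apply Theorem 5.2 to $S_k$ with $k\ge d\ge5$. Both classes are learned with $O(d)$ examples, so they have $d_N=O(d)$ by the argument of Lemma 3.4. For $\mathcal H$, compare (b) with (a) and Theorem 3.1(b). For $\mathcal H_0$, compare (b) with (c). In both cases $d_N$ tends to infinity with $d$. Indeed, $\mathcal H$ contains all functions on some $2d$ points, and for $k=d$ Theorem 3.1(a) gives $2^{2n}/(2n+1)\le|\mathcal H_0|\le(2nk^2)^{d_N(\mathcal H_0)}$. ∎

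**Remark 5.5.** The first statement can also be deduced from a known geometric bound. Consider $k$-class affine predictors on $\mathbb R^4$, with ties broken by any priority order. The region of one label can be any intersection of $k-1$ halfspaces, so $d_G=\Omega(k\ln k)$ by Csikós et al. (2019). On the other hand, the minimum-norm separator with unit margin is determined by at most $5k$ examples. By Theorem 3.1(c), this ERM needs only $O(k)$ examples at constant accuracy.

## 6 The Natarajan Dimension of Invariant Classes

We remain in the multiclass case, but allow infinitely many labels. Daniely et al. (2013) conjectured that the Natarajan dimension governs learnability, and proved this up to logarithmic factors under full symmetry. Brukhim et al. (2022) refuted the conjecture without symmetry. The next theorem locates the boundary.

**Theorem 6.1.** Every invariant class of finite Natarajan dimension is learnable if and only if, for each $d$, the finite sets $B$ with $d_N(\Gamma|_B)\le d$ have bounded size.

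By Lemma 3.5(a), every oligomorphic group satisfies this condition. The condition does not imply the ERM principle. For example, split $\mathcal Y$ into infinitely many infinite parts, and let $\Gamma$ consist of all permutations that preserve each part. Then $d_N(\Gamma|_B)=|B|$ for every finite $B$, but (B) fails.

The proof shows that when the condition fails, any finite class can be made invariant at little cost in Natarajan dimension.

**Lemma 6.2.** Suppose that there are arbitrarily large finite sets $B$ with $d_N(\Gamma|_B)\le d$, where $d\ge1$. Let $\mathcal H_0$ be a finite class on a finite domain, with any label set, and let $d_0=d_N(\mathcal H_0)$. The labels at each point can be renamed injectively into $\mathcal Y$ so that the renamed class $\widetilde{\mathcal H}_0$ satisfies $d_N(\Gamma\widetilde{\mathcal H}_0)=O(d+d_0)$.

*Proof.* Apply Lemma 3.5(b), with $\gamma=1$ and $\eta=1/2$, to the set $L$ of all pairs $(x,h(x))$ with $h\in\mathcal H_0$. Put $\tilde h(x)=\iota(x,h(x))$. By the choice of $\iota$, if $\tilde h$ and $\tilde h'$ have restrictions to a set $I$ that lie in one orbit, then $h$ and $h'$ differ on at most $2d$ points of $I$.

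Suppose that $\Gamma\widetilde{\mathcal H}_0$ contains a box on a set $Q$ of size $D$. Index its corners by the subsets $T\subseteq Q$, and write the corner $T$ as $\pi_T\tilde h_T|_Q$. This corner agrees with the corner $Q$ on $T$, and with the corner $\emptyset$ outside $T$. Hence, apart from a set $E_T$ of at most $4d$ points, $h_T$ equals $h_Q$ on $T$ and equals $h_\emptyset$ on $Q\setminus T$.

Some set $E$ is equal to $E_T$ for at least $2^D/\Phi(D,4d)$ sets $T$. These sets have at least $2^{D-4d}/\Phi(D,4d)$ distinct traces on $Q\setminus E$. Suppose that the traces shatter a set $Q'$. Split $Q'$ into two parts.

- On the points where $h_Q\ne h_\emptyset$, the functions $h_T$ form a box. There are at most $d_0$ such points.
- On the other points, all these $h_T$ equal $h_\emptyset$. So the corners lie in the single orbit of $\tilde h_\emptyset$, which is an injective map into $B$. There are at most $d$ such points.

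Sauer's lemma now gives $2^{D-4d}\le\Phi(D,4d)\,\Phi(D,d+d_0)$, and so $D=O(d+d_0)$. ∎

*Proof of Theorem 6.1.* Suppose that the condition holds, and let $\mathcal H$ be invariant with Natarajan dimension $d$. As in Step 1 of Section 4.1, every hypothesis takes at most $R$ values, for some finite $R$.

Consider a pseudo-cube of dimension $t$ in a restriction of $\mathcal H$. Choose an element with the largest number $r\le R$ of distinct entries, and choose $r$ coordinates that carry them. Keep only the elements that agree with it on these coordinates. By maximality, they use only these $r$ labels. They form a pseudo-cube in the other $t-r$ coordinates, so by induction on the dimension there are at least $2^{t-r}$ of them. Theorem 3.1(a) gives $2^{t-R}\le(tR^2)^d$. Thus $d_{DS}(\mathcal H)$ is finite, and $\mathcal H$ is learnable by Theorem 3.1(d).

Now suppose that the condition fails for some $d$. Take pseudo-cubes of unbounded dimension and Natarajan dimension one, on disjoint blocks of points. Rename each of them by Lemma 6.2. Extend each function by a fixed constant outside its block, and close the union under $\Gamma$. The resulting class has infinite DS dimension, so it is not learnable.

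Its Natarajan dimension is finite. Every hypothesis is constant outside one block. So a box cannot meet four blocks: choose a point in each, pair them up, and take a corner with unequal values in both pairs. Within one block, fixing two coordinates of a box to unequal values forces the hypothesis to come from that block. By Lemma 6.2, only $O(d)$ further coordinates of the box lie in it. ∎

Even under full symmetry, the Natarajan dimension does not give the sample complexity up to a constant.

**Proposition 6.3.** The ratio $d_{DS}/d_N$ is unbounded over finite classes invariant under all permutations of their labels.

*Proof.* Take a pseudo-cube of dimension $n$ and Natarajan dimension one, on $k$ labels. Let $t\ge\log_2k!$, and take the product of $t$ copies on disjoint domains. It has $d_{DS}\ge nt$ and $d_N\le t$. Close it under $S_k$.

Suppose that the closure contains a box of dimension $D\ge t$. By Sauer's lemma, each of the $k!$ translates of the product contains at most $\Phi(D,t)$ corners. Hence $2^D\le2^t(eD/t)^t$, which gives $D<5t$. The ratio is therefore at least $n/5$. ∎

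Since every learner needs $\Omega(d_{DS})$ examples (Daniely and Shalev-Shwartz, 2014), the conjectured bound of Daniely et al. (2013) fails for symmetric classes too.

## 7 Discussion

Finitely many labels, bounded real labels, and infinitely many interchangeable labels were known to satisfy the ERM principle for apparently different reasons. Corollary 4.7 gives a common reason: at a fixed precision, and up to symmetry, a finite sample of labels can take only finitely many forms. Theorem 4.2 shows which part of this property is really needed.

Oligomorphy itself is not necessary. Let $\Gamma$ be the automorphism group of the countable universal homogeneous structure whose triples are colored by natural numbers. It has infinitely many orbits on triples, but is transitive on pairs of distinct labels. Doubling each point of a finite set $B$ shows that $d_N(\Gamma|_B)=|B|$. So Corollary 4.3 applies.

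Our results have two limits. First, for general metrics the criterion is exact for learnability with small noise. When it fails, we do not determine whether the stronger assumption of agnostic learnability still implies uniform convergence. In the multiclass case the two notions coincide. Second, the bounds of Corollary 5.3 are shown to match only for particular groups, and we do not prove that the quadratic dependence on $m$ in Theorem 4.9 is necessary.

**Open question.** Is there a simple invariant of a finite permutation group $\Gamma$ that determines $\Delta_\Gamma(d)$ up to constants?
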